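# On Finite Abstractions of Scalar Gaussian Chains with Periodic Labels: Salem Numbers Separate Approximate Bisimulation from Trace Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Abate construct finite abstractions of labelled Markov chains that have a Lipschitz density on a state space of finite volume. Their abstractions are $\varepsilon$-bisimilar to the concrete model, and hence within trace distance $1-(1-\varepsilon)^k$ of it at every horizon $k$. This work determines how far these two guarantees extend to a basic model of infinite volume: the scalar chain $x'=\lambda x+\xi$ with $\lambda>1$, Gaussian noise, and a periodic, piecewise constant labelling. Finite $\varepsilon$-bisimilar abstractions exist for all such labellings and all $\varepsilon>0$ if and only if $\lambda$ is a Pisot number. Finite abstractions with the trace guarantee exist for all such labellings and all $\varepsilon>0$ if and only if $\lambda$ is a Pisot or a Salem number. For every other real $\lambda>1$, some periodic labelling forces an exponential lower bound: for some $c>0$ and infinitely many $k$, every chain with at most $e^{ck}$ states is at trace distance at least $1-e^{-ck}$ at horizon $k$.

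## 1 Introduction

A continuous-state Markov model is usually verified by replacing it with a finite one. The replacement can be justified through the transition kernels, by an $\varepsilon$-bisimulation [6], or directly through the distributions of traces. Bian and Abate [3] connect the two. They show that $\varepsilon$-bisimilar states have trace distance at most $1-(1-\varepsilon)^k$ after $k$ steps. They then build finite $\varepsilon$-bisimilar abstractions by partitioning the state space, assuming a Lipschitz transition density and finite volume.

This leaves two questions. Can the finite volume assumption be dropped? And if a model has finite abstractions with the trace guarantee, for every $\varepsilon$, can such abstractions always be found by $\varepsilon$-bisimulation?

We answer both negatively, by classifying the chains
$$X_{t+1}=\lambda X_t+\xi_{t+1},\qquad \lambda>1,$$
where the $\xi_t$ are independent standard Gaussians and the label is a periodic function of the state. An example is a phase read by a sensor with finitely many outputs. The density is smooth and uniformly Lipschitz, but the volume is infinite.

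The answer depends on the arithmetic of $\lambda$. A real algebraic integer $\lambda>1$ is a *Pisot number* if its other conjugates lie in the open unit disc. It is a *Salem number* if they lie in the closed unit disc and at least one lies on the circle. In the following table, "yes" means for every periodic labelling and every $\varepsilon>0$, and "no" means failure for some such labelling and some $\varepsilon>0$.

| $\lambda>1$ | finite $\varepsilon$-bisimilar abstraction | finite $(1-(1-\varepsilon)^k)$-trace equivalent abstraction |
|---|---|---|
| Pisot | yes | yes |
| Salem | no | yes |
| any other real number | no | no |

The negative entries concern all finite labelled Markov chains, whether or not they come from a partition. The right column also reflects a gap at bounded horizons. For Pisot and Salem numbers, a number of states polynomial in $k$ gives any fixed accuracy at horizon $k$. In the last row, for a suitable labelling, even accuracy $1/2$ needs exponentially many states at infinitely many horizons.

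**Related Work.** The closest work is [3], whose partitions follow [1]. Kiefer and Tang [9] and Spork et al. [16] compare $\varepsilon$-bisimulation with other approximate relations and study quotients of discrete models. Kontoyiannis and Meyn [11] approximate diffusions by finite hidden Markov models under a drift condition. On the negative side, Pola, Girard and Tabuada [14] show that instability can obstruct approximate bisimulation of deterministic systems whose state is observed in a metric. Delimpaltadakis and Gleizer [5] give size lower bounds for abstractions of deterministic dynamics. In our setting there are finitely many labels and the noise absorbs small errors, so instability alone does not decide the matter. We know of no earlier classification of this kind for either notion of [3].

The arithmetic has precedents in other fields. Pisot numbers characterise the bases in which finite automata can normalise expansions over every digit alphabet [2]. Pisot and Salem numbers are the inflation factors of Meyer's sets [13]. Toral automorphisms associated with Salem numbers resist the usual symbolic codings [12]. Our use of integer recurrences in Sections 3 and 4 is classical in that literature.

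The lower bound counts integer polynomials that are small at $\lambda$. Related counts, and their link with Mahler measure, appear in work of Breuillard and Varjú on Bernoulli convolutions [4, 17]. For transcendental $\lambda$ we compare consecutive degrees, as in Gelfond's criterion [7], but we do so for whole lattices of polynomials. This step uses a theorem of Regev and Stephens-Davidowitz [15] together with the slicing theorem of Klartag and Lehec [10].

**Structure of this article.** Section 2 gives the definitions and states the classification. Section 3 constructs the abstractions. Section 4 rules out $\varepsilon$-bisimulation for Salem numbers, and Section 5 presents the exponential lower bound. Section 6 compares some concrete models. The Appendix contains the full proof of the lower bound.

## 2 Preliminaries

### 2.1 Labelled Markov Chains and Approximate Relations

A labelled Markov chain (LMC) consists of a measurable state space, a transition kernel $\tau$, and a measurable labelling $L$ with values in a finite set $\mathcal O$. States of two LMCs are compared in their disjoint union. The next two definitions follow [3].

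**Definition 1 ($\varepsilon$-bisimulation).** A symmetric relation $R$ on states is an $\varepsilon$-bisimulation if $R(T)$ is measurable for every measurable $T$, and every pair $(x,q)\in R$ satisfies
$$L(x)=L(q),\qquad \tau(q,R(T))\ge\tau(x,T)-\varepsilon\quad\text{for all measurable }T.$$
States related by some $\varepsilon$-bisimulation are $\varepsilon$-bisimilar.

**Definition 2 (Trace distance).** Let $\mathrm{dist}_k(x,q)$ be the total variation distance between the laws of the first $k+1$ labels emitted from $x$ and from $q$. The states are $f(k)$-trace equivalent if $\mathrm{dist}_k(x,q)\le f(k)$ for all $k\in\mathbb N$.

If the two laws are $\mathsf P$ and $\mathsf Q$, then
$$1-\mathrm{dist}_k(x,q)=\sum_w\min\{\mathsf P(w),\mathsf Q(w)\}.\tag{1}$$
Under any coupling, the probability that the traces agree is at most (1).

**Theorem 1 ([3, Theorem 4]).** *States that are $\varepsilon$-bisimilar are $(1-(1-\varepsilon)^k)$-trace equivalent.*

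### 2.2 Gaussian Chains with Periodic Labels

Let $\varphi$ be the standard normal density.

**Definition 3 (Concrete model).** A labelling $L:\mathbb R\to\mathcal O$ is *periodic* if it has a period $p>0$ and $[0,p)$ is a finite union of intervals on each of which $L$ is constant. The LMC $\mathcal G(\lambda,L)$ has state space $\mathbb R$, labelling $L$, and transition density $\varphi(y-\lambda x)$.

Other positive noise variances reduce to this one by rescaling the state.

**Theorem 2 (Classification).** *Fix a real $\lambda>1$ and an initial state $x\in\mathbb R$.*

1. *The state $x$ of $\mathcal G(\lambda,L)$ is $\varepsilon$-bisimilar to a state of some finite LMC, for every periodic $L$ and every $\varepsilon\in(0,1)$, if and only if $\lambda$ is a Pisot number.*
2. *It is $(1-(1-\varepsilon)^k)$-trace equivalent to a state of some finite LMC, for every periodic $L$ and every $\varepsilon\in(0,1)$, if and only if $\lambda$ is a Pisot or a Salem number.*

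*Proof.* Theorem 3 below gives sufficiency in both parts. Theorem 5 gives necessity in part 2. By Theorem 1, only Salem numbers then remain to be excluded in part 1, and Theorem 4 excludes them. ∎

## 3 Pisot and Salem Numbers Yield Finite Abstractions

In this section $\lambda$ is a Pisot or Salem number of degree $d$, and $L$ is a periodic labelling with period $p$. Implied constants depend on $\lambda$ and $L$.

Fix $\rho\in(0,1]$ bounding the moduli of the other conjugates of $\lambda$, with $\rho<1$ in the Pisot case. Write $|v|_p$ for the distance from $v$ to $p\mathbb Z$, and define the closed sets
$$E_r=\{v\in\mathbb R:\ |\lambda^tv|_p\le r\rho^t\text{ for all }t\ge0\}.$$
They satisfy $E_r+E_{r'}\subseteq E_{r+r'}$ and $\lambda E_r\subseteq E_{\rho r}$. A displacement in $E_r$ may be large, but it stays small modulo the period.

**Lemma 1.** *For $\eta\in(0,1]$ there are $n=O(\eta^{-d})$ points $c_1,\dots,c_n$ such that the sets $c_i+[-\eta,\eta]+E_\eta$ cover $\mathbb R$.*

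*Proof.* Let $\lambda=\lambda_1,\dots,\lambda_d$ be the conjugates. Given $x$, put $a_t=\lfloor\lambda^tx/p\rfloor$ for $0\le t<d$. Extend this to an integer sequence by the recurrence whose characteristic polynomial is the minimal polynomial of $\lambda$. Then
$$\lambda^tx-pa_t=\sum_{j=1}^d\gamma_j(x)\lambda_j^t\qquad(t\ge0),$$
where $\gamma_1(x)$ is real. The vector $\gamma(x)$ is a fixed linear function of the first $d$ values of the left side, which lie in $[0,p)$.

Hence we can choose $O(\eta^{-d})$ points $c_i$ such that each $x$ has an index $i$ with $|\gamma_j(x)-\gamma_j(c_i)|\le\eta/d$ for all $j$. With $\Delta=\gamma_1(x)-\gamma_1(c_i)$,
$$\lambda^t(x-c_i-\Delta)\equiv\sum_{j\ge2}\big(\gamma_j(x)-\gamma_j(c_i)\big)\lambda_j^t\pmod p .$$
So $x-c_i-\Delta\in E_\eta$. ∎

Let $\iota(x)$ be the first index whose set contains $x$. Define a finite LMC $\mathcal A_\eta$ with states $(i,a)\in\{1,\dots,n\}\times\mathcal O$, where $(i,a)$ has label $a$. From $(i,a)$ it samples $y'=\lambda c_i+\xi'$, with $\xi'$ standard normal, and moves to $(\iota(y'),L(y'))$. Write
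$$x\sim_r(i,a)\quad\text{if}\quad L(x)=a\ \text{ and }\ x\in c_i+[-\eta,\eta]+E_r .$$
In particular, $x\sim_\eta(\iota(x),L(x))$ for every $x$.

**Lemma 2.** *There is a constant $A$, depending only on $L$, with the following property. If $x\sim_rq$, then the successors $y$ of $x$ and $q'$ of $q$ can be coupled so that $y\sim_{\eta+\rho r}q'$ with probability at least $1-\lambda\eta-Ar$.*

*Proof.* Let $q=(i,a)$ and write $x=c_i+\Delta+v$, with $|\Delta|\le\eta$ and $v\in E_r$. Taking the least admissible $\Delta$ makes this choice measurable.

The variables $y-\lambda v$ and $y'$ are unit Gaussians whose means differ by $\lambda\Delta$. Couple them to be equal with probability at least $1-\lambda\eta$. On that event,
$$y=y'+\lambda v\in c_{\iota(y')}+[-\eta,\eta]+E_{\eta+\rho r}.$$
Since $|\lambda v|_p\le r$, the labels of $y'$ and $y'+\lambda v$ can differ only if $y'$ is within $r$ of a discontinuity of $L$. There are finitely many discontinuities per period, and the density of $y'$ modulo $p$ is at most $1+1/p$. This event therefore has probability at most $Ar$. ∎

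**Theorem 3 (Construction of abstractions).** *Let $\lambda$ be a Pisot or Salem number of degree $d$, let $L$ be periodic, and let $\varepsilon\in(0,1/2]$.*

1. *If $\lambda$ is Pisot, there is an LMC with $O(\varepsilon^{-d})$ states such that every state of $\mathcal G(\lambda,L)$ is $\varepsilon$-bisimilar to one of them.*
2. *There is an LMC with $\varepsilon^{-O(1)}$ states such that every state of $\mathcal G(\lambda,L)$ is $(1-(1-\varepsilon)^k)$-trace equivalent to one of them.*
3. *For each $k\ge1$ there is an LMC with $O((k^2/\varepsilon)^d)$ states such that every state of $\mathcal G(\lambda,L)$ has $\mathrm{dist}_k\le\varepsilon$ to one of them.*

*Proof.* (1) Take $r=\eta/(1-\rho)$, so that $\eta+\rho r=r$, and choose $\eta$ with $\lambda\eta+Ar=\varepsilon$. The coupling of Lemma 2 gives the inequality of Definition 1, in both directions, for the symmetric closure of $\sim_r$. The image of any set under this relation is a finite union of Borel sets and abstract states, so it is measurable.

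(2) For an integer $\ell\ge1$ put $\eta=\varepsilon/(2\lambda+2A\ell)$. Then $n=O((\ell/\varepsilon)^d)$, so some $\ell=O(\varepsilon^{-2})$ satisfies $n^{-1/\ell}\ge1-\varepsilon/2$. Equip $\mathcal A_\eta$ with a counter modulo $\ell$. At the end of every $\ell$-th transition, replace the index $i$ by an independent uniform index, keeping the label.

Start from $x\sim_\eta(\iota(x),L(x))$ and apply Lemma 2 repeatedly. After $j<\ell$ successful steps the states are related by $\sim_{(j+1)\eta}$. The next step thus succeeds with conditional probability at least $1-\varepsilon/2$. At a reset, the new index equals $\iota$ of the current concrete state with probability $1/n$, and this restores $\sim_\eta$. Therefore
$$1-\mathrm{dist}_k\ \ge\ (1-\varepsilon/2)^k\,n^{-\lfloor k/\ell\rfloor}\ \ge\ (1-\varepsilon/2)^{2k}\ \ge\ (1-\varepsilon)^k .$$
The number of states is $n\ell|\mathcal O|$.

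(3) Without resets, the same coupling fails within $k$ steps with probability at most $k(\lambda\eta+Ak\eta)$. Choose $\eta$ to make this equal to $\varepsilon$. ∎

## 4 Salem Numbers Preclude Finite $\varepsilon$-Bisimilar Abstractions

A reset in the last proof succeeds with small probability. The trace guarantee can spread that loss over $\ell$ steps, whereas an $\varepsilon$-bisimulation constrains each step separately. We now show that no other construction avoids this difficulty.

**Theorem 4.** *Let $\lambda$ be a Salem number and $0\le\varepsilon<1/4$. Let $L(x)=\lfloor x\rfloor\bmod m$, where $m$ is sufficiently large in terms of $\lambda$ and $\varepsilon$. Then no state of $\mathcal G(\lambda,L)$ is $\varepsilon$-bisimilar to a state of a finite LMC.*

*Proof.* We attach a bounded complex number to each pair of concrete states that share an abstract state. We then show that its squared modulus can always be increased by a fixed amount.

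**An invariant of integer sequences.** Let $F$ be the minimal polynomial of $\lambda$, of degree $d$, and let $\mu$ be a root of $F$ with $|\mu|=1$. Choose $0<\delta<1/3$ such that $\delta\,\|F/(z-\lambda)\|_1<1$, where $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

Call an integer $a$ *admissible* if there is an integer sequence $a=a_0,a_1,\dots$ with $|a_{t+1}-\lambda a_t|\le\delta$ for all $t$. This sequence is unique. The integer $\sum_iF_ia_{t+i}$ has modulus less than $1$ by the choice of $\delta$, so it vanishes. Write $F/(z-\mu)=\sum_{i<d}g_iz^i$ and define $\nu(a)=\sum_{i<d}g_ia_i$. This function has four properties.

- It satisfies $\nu(a_1)=\mu\,\nu(a_0)$, since the difference is $\sum_iF_ia_i$.
- It is bounded, since $z-\lambda$ divides $F/(z-\mu)$.
- It vanishes only at $a=0$. Indeed, the $g_i$ are monic integer polynomials in $\mu$ of degrees $d-1,\dots,0$, so they are linearly independent over $\mathbb Q$.
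- If $a$, $a'$ and $a+a'$ are admissible, then $\nu(a+a')=\nu(a)+\nu(a')$. Indeed, their sequences add, by induction using $3\delta<1$.

**Following two states together.** Choose $0<\gamma<b$ with
$$\Pr[\gamma\le\xi\le b]+\Pr[|\xi|\le b]>1+2\varepsilon,$$
and let $m\ge(2b+1+\lambda)/\delta$. Suppose that an $\varepsilon$-bisimulation $R$ relates some concrete state to a state of an LMC with $N$ states. For an abstract state $q$, let $C_q=\{x\in\mathbb R:x\,R\,q\}$.

Let $x,x'\in C_q$ and choose a sign. Apply Definition 1 to $(x,q)$ with $T=\lambda x\pm[\gamma,b]$, and to $(x',q)$ with $T'=\lambda x'+[-b,b]$. This gives $\tau(q,R(T))+\tau(q,R(T'))>1$. Hence, for either sign, there is an abstract state $q'$ with points
$$y,y'\in C_{q'},\qquad y-\lambda x\in\pm[\gamma,b],\qquad |y'-\lambda x'|\le b.\tag{2}$$

Points of $C_q$ have the same label, so $a(x,x')=(\lfloor x\rfloor-\lfloor x'\rfloor)/m$ is an integer. In (2) we have $|a(y,y')-\lambda a(x,x')|\le\delta$. Iterating (2) shows that $a(x,x')$ is admissible. Put $\nu(x,x')=\nu(a(x,x'))$. Each step (2) multiplies this number by $\mu$. Let $D<\infty$ be the supremum of $|\nu(x,x')|$ over all $q$ and all $x,x'\in C_q$.

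**Increasing the invariant.** Choose integers $r,j$ with
$$2\gamma r\ge\max\{1,\,2b/(\lambda-1)\},\qquad 2^j>N.$$
Starting from any $x,x'\in C_q$, build a binary tree of pairs of depth $j$. The two children of a pair are obtained by applying (2) $r$ times, always with the plus sign for one child and always with the minus sign for the other.

The first components of two siblings differ by at least $2\gamma r$. A gap $\Delta\ge2b/(\lambda-1)$ cannot shrink in later steps, because $\lambda\Delta-2b\ge\Delta$. So the first components of distinct leaves differ by at least $1$.

Two leaves $(y_1,y_1')$ and $(y_2,y_2')$ lie in the same set $C_{q'}$. Put
$$v=\nu(y_1,y_1')=\nu(y_2,y_2')=\mu^{jr}\nu(x,x'),\qquad w=\nu(y_1,y_2).$$
Since $1\le|y_1-y_2|\le2b\lambda^{jr}/(\lambda-1)$, the integer $a(y_1,y_2)$ is nonzero and belongs to a finite set independent of $x,x'$. Thus $|w|\ge w_0$ for some $w_0>0$ independent of $x,x'$.

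By additivity, $\nu(y_1,y_2')=v+w$ and $\nu(y_2,y_1')=v-w$. The parallelogram law gives
$$D^2\ge|v|^2+|w|^2\ge|\nu(x,x')|^2+w_0^2 .$$
Taking the supremum over $q,x,x'$ yields $D^2\ge D^2+w_0^2$, a contradiction. ∎

For these models, Theorem 3 provides finite abstractions that satisfy the conclusion of Theorem 1 for arbitrarily small $\varepsilon$. No finite model satisfies its hypothesis once $\varepsilon$ is small.

## 5 All Other Multipliers Can Force Exponentially Large Abstractions

**Theorem 5 (Exponential lower bound).** *Let $\lambda>1$ be neither a Pisot nor a Salem number. There are a periodic labelling $L$ and a constant $c>0$ such that, for infinitely many $k$,*
$$\mathrm{dist}_k(x,q)\ge1-e^{-ck}$$
*for every state $x$ of $\mathcal G(\lambda,L)$ and every state $q$ of every LMC with at most $e^{ck}$ states. If $\lambda$ is algebraic, this holds for all large $k$.*

*In particular, if $\varepsilon<1-e^{-c}$, no state of a finite LMC is $(1-(1-\varepsilon)^k)$-trace equivalent to a state of $\mathcal G(\lambda,L)$.*

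*Proof (Sketch).* The complete argument is in the Appendix. Cut a trace into blocks of length $\ell$. A chain with $N$ states offers only $N$ possible laws for its next block. The concrete chain offers one law for each real starting point, and earlier noise spreads that point over an exponentially long interval.

A Fourier calculation bounds the resulting overlap by a weighted count of integer polynomials of degree less than $\ell$ that are exponentially small at $\lambda$. For algebraic $\lambda$, essentially only multiples of the minimal polynomial contribute. Their count is too small unless $\lambda$ is Pisot or Salem.

For transcendental $\lambda$, we first pass to a large power. A large count then produces a dense lattice of polynomials, whose greatest common divisor has exactly one root near $\lambda$. If this happened for all large $\ell$, the root would be independent of $\ell$, and so equal to $\lambda$. ∎

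The exponential order is optimal. For any LMC and any initial state, the tree of traces up to horizon $k$ is an exact abstraction at that horizon, and it has $e^{O(k)}$ states.

The theorem also has a statistical meaning. By [3, Theorem 3], the best observer who must tell two equally likely states apart errs with probability $(1-\mathrm{dist}_k)/2$. At the horizons of Theorem 5, this error decays at an exponential rate of at least $c$, whichever finite abstraction is used.

## 6 Case Study

**Multipliers $2$ and $(1+\sqrt5)/2$.** Both are Pisot numbers. For every periodic labelling there are $\varepsilon$-bisimilar abstractions, with $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$ states respectively.

**Multiplier $1.72208\ldots$** This is the largest root of $z^4-z^3-z^2-z+1$. The substitution $w=z+1/z$ gives $w=(1\pm\sqrt{13})/2$. The negative value lies in $(-2,2)$, so two conjugates lie on the unit circle, and the remaining one is $1/\lambda$. This is a Salem number, and Theorems 3 and 4 separate the two notions of abstraction on it.

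**Multipliers $3/2$ and $\sqrt2$.** The first is not an algebraic integer, and the second has the conjugate $-\sqrt2$. Theorem 5 applies to both, although they expand more slowly than the three examples above. For $\sqrt2$, observing only every second step gives a chain with multiplier $2$, which again has small abstractions.

## 7 Conclusions and Extensions

For unstable scalar Gaussian chains with periodic labels, the bisimulation guarantee of [3] extends to all labellings exactly for Pisot multipliers, and the trace guarantee exactly for Pisot and Salem multipliers. Finite volume therefore cannot be dropped in general. Moreover, $\varepsilon$-bisimulation is incomplete as a method for finding finite abstractions with the trace guarantee.

The labellings in our lower bounds depend on $\lambda$, and may have long periods and many labels. We have not classified individual labellings, such as those with two labels. It also remains open whether Theorem 5 holds at all large horizons for transcendental $\lambda$, and what the classification is for matrix multipliers.

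## Appendix: Proof of Theorem 5

### A.1 Facts about Lattices and Polynomials

For a lattice $\Lambda$ in a Euclidean space, put $\theta(\Lambda)=\sum_{v\in\Lambda}e^{-\pi|v|^2}$. Determinants are taken within the linear span, and the zero lattice has determinant $1$. We use three standard facts; see [8, 15].

**(L1)** If $\Lambda'$ is a primitive sublattice, then $\theta(\Lambda)\le\theta(\Lambda')\theta(\Lambda/\Lambda')$, where the quotient is realised by orthogonal projection. In particular, if a basis of $n$ vectors has all Gram–Schmidt lengths at least $g$, then $\sum_ve^{-\pi|v|^2/s^2}\le(1+s/g)^n$.

**(L2)** For subspaces $Y,Y'$ spanned by lattice vectors,
$$\det(\Lambda\cap(Y+Y'))\,\det(\Lambda\cap Y\cap Y')\le\det(\Lambda\cap Y)\,\det(\Lambda\cap Y').$$

**(L3)** A lattice is *stable* if it has determinant $1$ and all its sublattices have determinant at least $1$. Every lattice has a filtration by primitive sublattices whose successive quotients are dilates of stable lattices, with increasing dilation factors.

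We also need the following deep result.

**Theorem 6 ([15, Section 6] and [10]).** *There is an absolute constant $C_1$ such that every stable lattice of rank $n$ has covering radius at most $C_1\sqrt n$.*

More precisely, [15] bounds this radius by $O(L_n\sqrt n)$, where $L_n$ is the supremum of the isotropic constants of symmetric convex bodies of dimension at most $n$. The slicing theorem [10] states that these constants are bounded.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that every lattice of rank $n$ with $\theta(\Lambda)>C_0^n$ has a nonzero sublattice of determinant less than $1$.*

*Proof.* Put $C_0=e^{\pi C_1^2}$. The Voronoi cell $\mathcal V$ of a stable lattice is symmetric, has volume $1$, and lies in the ball of radius $C_1\sqrt n$. Averaging over $\pm y$ gives
$$1=\sum_{v\in\Lambda}\int_{\mathcal V}e^{-\pi|v+y|^2}dy\ge\theta(\Lambda)\int_{\mathcal V}e^{-\pi|y|^2}dy\ge\theta(\Lambda)\,C_0^{-n}.$$
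If a general lattice has no sublattice of determinant less than $1$, then all the factors in (L3) are at least $1$. By (L1), $\theta(\Lambda)\le C_0^n$. ∎

We identify a polynomial with its coefficient vector and write $\|\cdot\|$ for the Euclidean norm. The *Mahler measure* of $F=a\prod_j(z-\alpha_j)$ is $M(F)=|a|\prod_j\max\{1,|\alpha_j|\}$. It is multiplicative, and $M(F)\le\|F\|\le2^{\deg F}M(F)$. Hence $\|HF\|\ge M(F)$ for every monic real $H$. Equivalently:

**(M)** For a nonzero real polynomial $F$, all Gram–Schmidt lengths of $F,zF,z^2F,\dots$ are at least $M(F)$.

For $G=\sum_{t<\ell}G_tz^t$ define $TG\in\mathbb R^\ell$ by $(TG)_i=\sum_{t\ge i}G_t\lambda^{t-i}$, for $0\le i<\ell$. Since $G_i=(TG)_i-\lambda(TG)_{i+1}$, with $(TG)_\ell=0$, we have
$$\|G\|\le(1+\lambda)\|TG\|.\tag{3}$$
The weighted count of polynomials is
$$Z_\ell(s,U)=\sum_{G\in\mathbb Z[z],\ \deg G<\ell}\exp\Big(-\frac{\pi}{s^2}\big(\|TG\|^2+U^2G(\lambda)^2\big)\Big).$$
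We seek constants $s,C,\kappa>0$ for which
$$Z_\ell(s,e^{C\ell})\le s^\ell e^{-\kappa\ell}.\tag{4}$$

### A.2 From Polynomials to Traces

**Lemma 4.** *Fix $\lambda>1$ and $s,C,\kappa>0$. There are a periodic labelling $L$, an integer $J$ and a constant $c>0$ such that the bound of Theorem 5 holds at $k=J\ell$ for every $\ell\ge1$ satisfying (4).*

*Proof.* Put $p=\sqrt{8\pi}\,s$ and choose an integer $B\ge2$ with $\lambda^{B-1}\ge\sqrt2\,e^C$. Let
$$h=p/m,\qquad h'=(1+\lambda)h,\qquad L(x)=\lfloor x/h\rfloor\bmod m,$$
where $m$ is so large that $\mathbb E\exp(h'|\xi|/2+h'^2/4)\le e^{\kappa/8}$.

Let $k=J\ell$, with $J\ge B$ to be chosen. Let $\mathsf P$ be the trace law from a concrete state, and $\mathsf Q$ the trace law from a state of an LMC with $N\le e^{\kappa\ell/2}$ states.

**The likelihood ratio.** For a word $u$ of length $\ell$, let $\beta(u)$ be the largest probability, over abstract states, that the next $\ell$ labels form $u$. Then $\beta\le1$ and $\sum_u\beta(u)\le N$. The function
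$$\psi(y)=h^{-\ell}\beta\big(L(y_0),\dots,L(y_{\ell-1})\big)$$
is $p$-periodic in each coordinate, and $\int_{[0,p)^\ell}\psi\le N$.

Run the concrete chain and let $w$ be its trace. Block $j$ consists of the times $(j-1)\ell+1,\dots,j\ell$. Let $Y_j\in\mathbb R^\ell$ list its states. The Markov property of the abstract chain gives
$$\mathsf Q(w)\le h^k\prod_{j=1}^J\psi(Y_j).$$
To bound $\mathsf P(w)$ from below, integrate the path density over the product of the label intervals of length $h$ that contain $X_1,\dots,X_k$. On this box each noise value differs from $\xi_t$ by at most $h'$. So
$$\mathsf P(w)\ge h^k\,\Xi^{-1}\prod_{t=1}^k\varphi(\xi_t),\qquad \Xi=\prod_{t=1}^ke^{h'|\xi_t|+h'^2/2}.$$
Therefore
$$\frac{\mathsf Q(w)}{\mathsf P(w)}\le\Xi\prod_{j=1}^JV_j,\qquad V_j=\frac{\psi(Y_j)}{\prod_{t\in\text{block }j}\varphi(\xi_t)}.\tag{5}$$

**One block.** Let $j\ge B$ and condition on the run up to time $(j-B)\ell$. The state $x=X_{(j-1)\ell}$ is then Gaussian, with a variance $\sigma^2$ satisfying
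$$\lambda^2\sigma^2\ge\lambda^{2(B-1)\ell}\ge2e^{2C\ell}.$$
Let $f_x$ be the density of $Y_j$ given $x$, and put $g(y)=\sum_{v\in p\mathbb Z^\ell}\mathbb E_x\sqrt{f_x(y+v)}$. The conditional expectation of $V_j^{1/2}$ equals
$$\int_{[0,p)^\ell}\sqrt\psi\,g\ \le\ \sqrt N\,\|g\|_{L^2([0,p)^\ell)}.$$

We compute this norm from Fourier coefficients. Index the states and noises of the block by $0,\dots,\ell-1$. The map from noises to states has Jacobian $1$, and for $G\in\mathbb Z^\ell$,
$$\sum_tG_ty_t=\lambda G(\lambda)\,x+\sum_i(TG)_i\,\xi_i .$$
Also $\int\sqrt{\varphi(\xi)}\,e^{-2\pi\mathrm i u\xi}d\xi=(8\pi)^{1/4}e^{-4\pi^2u^2}$. Parseval's identity now gives
$$\|g\|_{L^2}^2=\Big(\frac{\sqrt{8\pi}}p\Big)^{\ell}\sum_G\exp\Big(-\frac{8\pi^2\|TG\|^2+4\pi^2\lambda^2\sigma^2G(\lambda)^2}{p^2}\Big)\le s^{-\ell}Z_\ell(s,e^{C\ell}).$$
By (4) and the bound on $N$,
$$\mathbb E\big[V_j^{1/2}\,\big|\,X_0,\dots,X_{(j-B)\ell}\big]\le e^{-\kappa\ell/4}\qquad(j\ge B).\tag{6}$$
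For $j<B$, the bound $\beta\le1$ gives $\mathbb EV_j^{1/2}\le A_0^\ell$, where $A_0=\max\{1,(8\pi)^{1/4}h^{-1/2}\}$.

**All blocks.** By (1),
$$1-\mathrm{dist}_k=\mathbb E\min\{1,\mathsf Q(w)/\mathsf P(w)\}\le\mathbb E\big[(\mathsf Q(w)/\mathsf P(w))^{1/(2B+2)}\big].$$
Apply (5) and Hölder's inequality with $B+1$ factors, grouping the blocks by residue modulo $B$. Within each group, apply (6) successively, starting from the last block. This yields
$$(1-\mathrm{dist}_k)^{B+1}\le\mathbb E\,\Xi^{1/2}\ \prod_{i=1}^B\mathbb E\prod_{j\equiv i\ (\mathrm{mod}\ B)}V_j^{1/2}\le e^{\kappa k/8}A_0^{B\ell}e^{-\kappa\ell(J-B)/4}.$$
For a fixed $J\ge16B(\ln A_0+\kappa/4)/\kappa$, the right side is at most $e^{-\kappa k/16}$. Take $c=\min\{\kappa/(2J),\ \kappa/(16B+16)\}$. ∎

### A.3 Algebraic Multipliers

**Lemma 5.** *If $\lambda>1$ is algebraic and is neither Pisot nor Salem, then there are $s,C,\kappa>0$ such that (4) holds for all large $\ell$.*

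*Proof.* Let $F\in\mathbb Z[z]$ be the primitive minimal polynomial of $\lambda$, with degree $d$ and Mahler measure $M$. We have $M\ge\lambda$, with equality exactly when $\lambda$ is Pisot or Salem. So $M>\lambda$. Choose $s$ with $1+s\lambda/M<s$, and let $e^C=2M$.

If $G(\lambda)=0$, then $G=HF$ with $H\in\mathbb Z[z]$, by Gauss's lemma. The vector $TG$ consists of a zero followed by the coefficients of $H\cdot F/(z-\lambda)$. The polynomial $F/(z-\lambda)$ has Mahler measure $M/\lambda$. By (M) and (L1), these terms contribute at most $(1+s\lambda/M)^\ell$ to $Z_\ell$.

If $G(\lambda)\ne0$, the resultant of $F$ and $G$ is a nonzero integer, which gives $|G(\lambda)|\ge\|G\|_1^{1-d}M^{-\ell}$. For large $\ell$, it follows that $\|G\|\ge\ell$ or $e^{C\ell}|G(\lambda)|\ge\ell$. Put $K=s(1+\lambda)$. By (3), each such term is at most $\exp(-\pi(\ell^2+\|G\|^2)/(2K^2))$. Their total is at most
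$$e^{-\pi\ell^2/(2K^2)}(1+\sqrt2K)^\ell,$$
which tends to $0$. Hence (4) holds with any $\kappa>0$ such that $1+s\lambda/M<se^{-\kappa}$. ∎

### A.4 Transcendental Multipliers

**Lemma 6.** *There is an absolute constant $\lambda_0$ such that, for every transcendental $\lambda\ge\lambda_0$, there are $s,C,\kappa>0$ for which (4) holds for infinitely many $\ell$.*

*Proof.* Put
$$s=2C_0,\qquad K=s(1+\lambda),\qquad C=20\ln K,\qquad\kappa=\ln2 .$$
Choose $\lambda_0>2$ so that $K\le(\lambda-1)^2$ whenever $\lambda\ge\lambda_0$. Suppose that (4) fails for all large $\ell$, that is, $Z_\ell(s,K^{20\ell})>C_0^\ell$. We show that $\lambda$ is algebraic.

For a finite-dimensional subspace $W\subseteq\mathbb Q[z]$, let $\omega(W)$ be the operator norm of $G\mapsto G(\lambda)$ on its real span, with respect to $\|\cdot\|$. Let $D_U(W)$ be the determinant of $W\cap\mathbb Z[z]$ for the quadratic form $(\|G\|^2+U^2G(\lambda)^2)/K^2$. The term in $U$ changes the Gram matrix by a matrix of rank at most one, so
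$$D_U(W)=D_0(W)\sqrt{1+U^2\omega(W)^2},\qquad D_0(W)\ge K^{-\dim W}.\tag{7}$$
The inequality holds because $K^{2\dim W}D_0(W)^2$ is a positive integer.

**Step 1: a dense subspace in each degree.** By (3), the lattice of integer polynomials of degree less than $\ell$, with this form and $U=K^{20\ell}$, has $\theta\ge Z_\ell(s,U)>C_0^\ell$. Lemma 3 gives a nonzero subspace $W$ with $D_U(W)<1$. By (7), $D_0(W)<1$ and $\omega(W)\le K^{-19\ell}$.

Let $W_\ell$ minimise $D_0$ among the subspaces of $W$. The minimum exists by the integrality just noted, and $W_\ell\ne0$ since $D_0(0)=1$. Thus
$$\omega(W_\ell)\le K^{-19\ell},\qquad D_0(W_\ell)\le D_0(I)\quad\text{for all subspaces }I\subseteq W_\ell.\tag{8}$$

**Step 2: adding shifts.** Now let $W$ denote either $W_\ell$ or $W_\ell+W_{\ell+1}$, and put $Y=W+zW+\dots+z^\ell W$. We claim that
$$D_0(Y)\le1,\qquad D_{K^{10\ell}}(Y)\le2.\tag{9}$$
Build $Y$ from the zero space by adding at most $2\ell+2$ spaces $S$ of the form $z^jW_\ell$ or $z^jW_{\ell+1}$. Multiplication by $z^j$ preserves $D_0$ and multiplies $\omega$ by $\lambda^j$. So each $S$ has the minimality property in (8), and $\omega(S)\le K^{-18\ell}$. For any partial sum $Y'$, (L2) and (7) give
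$$\frac{D_U(Y'+S)}{D_U(Y')}\le\frac{D_U(S)}{D_U(Y'\cap S)}\le\frac{D_U(S)}{D_0(S)}=\sqrt{1+U^2\omega(S)^2}.$$
Multiplying these inequalities, for $U=0$ and for $U=K^{10\ell}$, proves (9).

**Step 3: the greatest common divisor.** Let $F\in\mathbb Z[z]$ be the primitive greatest common divisor of the polynomials in $W$, and let $n\le\ell$ be their largest degree. We show that $Y$ consists of all rational multiples of $F$ in $\mathbb Q[z]$ of degree at most $n+\ell$.

Every element of $Y$ is clearly such a multiple. Conversely, choose $G_0\in W$ of degree $n$. There is $G_1\in W$ with $\gcd(G_0,G_1)=F$, because each irreducible factor of $G_0/F$ excludes only a proper subspace of $W$. By Bézout's identity and division by $G_0$, a multiple of $F$ of degree at most $n+\ell$ can be written as $H_0G_0+H_1G_1$ with $\deg H_1<n$. Then $\deg H_0\le\ell$, so this multiple lies in $Y$.

By Gauss's lemma, $Y\cap\mathbb Z[z]$ therefore has a basis $F,zF,\dots,z^{r-1}F$ with $1\le r\le2\ell+1$. By (M) and (9), $(M(F)/K)^r\le1$. So $M(F)\le K$ and $\|F\|\le K^{\ell+1}$. By (7) and (9), $\omega(Y)\le2K^{2\ell+1-10\ell}$. Hence
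$$|F(\lambda)|\le\omega(Y)\|F\|\le2K^{2-7\ell}\le K^{-\ell}.$$

Since $M(F)\le(\lambda-1)^2$, the polynomial $F$ has at most one root, counted with multiplicity, in the disc $|z-\lambda|<1$. Its leading coefficient and each root outside the disc contribute a factor of at least $1$ to $|F(\lambda)|$. So $F$ has exactly one root in the disc, and that root is within $K^{-\ell}$ of $\lambda$.

**Step 4: consecutive degrees.** Let $F_\ell$ and $\alpha_\ell$ be the polynomial and the root obtained from $W=W_\ell$. Step 3 applied to $W_\ell+W_{\ell+1}$ shows that $\gcd(F_\ell,F_{\ell+1})$ has a root in the disc. By uniqueness, $\alpha_\ell=\alpha_{\ell+1}$ for all large $\ell$. Since $\alpha_\ell\to\lambda$, this common algebraic number equals $\lambda$. ∎

### A.5 Main Proof

Suppose first that $\lambda$ is algebraic. Lemmas 4 and 5 give the bound at all large multiples of $J$. Trace distance is nondecreasing in the horizon, so halving $c$ gives the bound for all large $k$.

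Suppose next that $\lambda$ is transcendental. Choose $r$ with $\lambda^r\ge\lambda_0$. Lemmas 4 and 6 give a labelling $L'$, a constant $c'$ and infinitely many horizons $k$ at which the bound holds for $\mathcal G(\lambda^r,L')$. Put
$$\sigma_r^2=\sum_{i<r}\lambda^{2i},\qquad L(x)=L'(x/\sigma_r).$$
If $(X_t)$ is a run of $\mathcal G(\lambda,L)$, then $(X_{rt}/\sigma_r)$ is a run of $\mathcal G(\lambda^r,L')$. Observing a finite LMC at every $r$-th step gives an LMC on the same states, and discarding labels cannot increase total variation. The bound therefore holds for $\mathcal G(\lambda,L)$ at the horizons $rk$, with $c=c'/r$.

Finally, a fixed finite LMC has at most $e^{ck}$ states for all large $k$. So $1-\mathrm{dist}_k\le e^{-ck}$ for infinitely many $k$, which contradicts $1-\mathrm{dist}_k\ge(1-\varepsilon)^k$ when $\varepsilon<1-e^{-c}$. ∎
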